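# What Learnable Grammars Can Copy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which languages $L$ can be copied by the multiple context-free grammars of Distributional Learning. Hao (2019) states that $\{(w\#)^n \mid w\in L\}$ has a congruential grammar of dimension $n$ exactly when $L$ is regular. I give a counterexample and show that, up to homomorphism, the correct family for every $n\ge2$ is that of the ultralinear languages. With no bound on dimension, congruential grammars copy exactly the finite-reversal languages, and grammars with one-element kernels exactly the non-branching languages, again up to homomorphism. Two-element kernels reach all multiple context-free languages. Finally, if every $w\in L$ extends to some $wzw\in L$, then regularity is the exact criterion in all dimensions from $n$ upward, even for one-element kernels.

## 1 Introduction

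Copying occupies an awkward place in syntactic theory. Some constructions appear to duplicate whole phrases (Kobele, 2006), yet formalisms that allow this also generate repeated copies of arbitrarily deep structure, which Graf (2013) regards as unnatural. One may hope that learnability draws the line. Distributional Learning (Clark and Eyraud, 2007) makes the hope testable, since its algorithms succeed on explicitly defined classes of grammars.

The closest earlier work is that of Hao (2019), whose Proposition 17 states that the $n$-fold copy of $L$ has a congruential grammar of dimension $n$ if and only if $L$ is regular. Hao notes that an extra dimension allows more, and gives a grammar with two-element kernels for three copies of the Dyck language. Kuriyama (2026) shows that $\{ww\}$ fails a form of substitutability in dimension 2. Outside learning theory, copying theorems go back to Engelfriet and Skyum (1976). In particular, Kanazawa and Salvati (2010) prove that $\{w\#w\mid w\in L\}$ has a well-nested multiple context-free grammar exactly when $L$ has a non-branching one.

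I show that the "only if" half of Hao's proposition is false, and replace it with two theorems. The first determines the best possible conclusion about an arbitrary $L$, both in dimension $n$ and in unrestricted dimension, for congruential grammars and for every kernel size. The second recovers the conclusion that $L$ is regular for a broad class of languages, including those closed under sentence coordination. It assumes neither congruentiality nor a bound on dimension, but only one-element kernels.

Section 2 fixes notation, and Section 3 defines the learnable classes. Section 4 states and proves the two theorems, and Section 5 discusses their bearing on overgeneration.

## 2 Preliminaries

A *context* is an expression $\mathbf c=c_0\square c_1\cdots\square c_m$, where the $c_i$ are possibly empty strings. For a tuple $\mathbf x=\langle x_1,\dots,x_m\rangle$, put $\mathbf c\odot\mathbf x=c_0x_1c_1\cdots x_mc_m$ and $|\mathbf x|=\sum_i|x_i|$. Relative to a given language, $\mathbf x^\triangleright$ is the set of contexts $\mathbf c$ for which $\mathbf c\odot\mathbf x$ belongs to the language. For a set $Y$ of tuples, $Y^\triangleright=\bigcap_{\mathbf y\in Y}\mathbf y^\triangleright$. We write $\mathbf x\le\mathbf y$ if $\mathbf x^\triangleright\subseteq\mathbf y^\triangleright$, and call the tuples *congruent* if equality holds.

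The *primitive root* of a nonempty string is the shortest string of which it is a power. Any string that commutes with a nonempty string is a power of the latter's primitive root (Lyndon and Schützenberger, 1962). For $\rho\ne\varepsilon$, write $x\sim_\rho y$ if $x$ and $y$ are prefixes of $\rho^\omega=\rho\rho\cdots$ whose lengths agree modulo $|\rho|$. Observe that

$$x\sim_\rho y\ \text{ and }\ x\neq y\quad\Longrightarrow\quad |\rho|\le\bigl||x|-|y|\bigr|. \tag{$*$}$$

A string is *$P$-periodic* if it is a prefix of $\rho^\omega$ for some $\rho$ with $1\le|\rho|\le P$.

### 2.1 Multiple Context-Free Grammars

In a *multiple context-free grammar* (MCFG; Seki et al., 1991), each nonterminal $A$ generates a set $\mathcal L(A)$ of $\dim(A)$-tuples, its *yields*. Rules have the form
$$A(f(\mathbf X_1,\dots,\mathbf X_r))\leftarrow B_1(\mathbf X_1)\cdots B_r(\mathbf X_r).$$
Here $f$ is a *linear function*: a tuple of strings of terminals and variables, in which each variable occurs exactly once and the variables of each $\mathbf X_i$ occur in order. There may be several start symbols, all of dimension 1. An $n$-MCFG has all dimensions at most $n$, and the languages generated are called MCFLs and $n$-MCFLs. These are the conventions of Hao (2019). We write $N$ for the set of nonterminals and always discard useless ones.

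Each node of a complete derivation tree has a label $A$, a yield $\mathbf y$, and a context $\mathbf c$ such that the derived string is $\mathbf c\odot\mathbf y$. Let $\mathcal C(A)$ be the set of contexts of nodes labelled $A$, so that $\mathcal C(A)\subseteq\mathcal L(A)^\triangleright$. Nodes are *independent* if none is an ancestor of another.

We need three facts from Seki et al. (1991). MCFLs are closed under rational transductions, and their Parikh images are semilinear. Moreover, every infinite MCFL contains a set $\{u_0v_1^iu_1\cdots v_r^iu_r\mid i\ge0\}$ with $r\geq 1$ and all $v_j$ nonempty.

The set $\mathcal C(A)$ is itself an MCFL: add the rule $A(\square,\dots,\square)\leftarrow$ and keep the strings with exactly $\dim(A)$ boxes. So is $\mathcal L(A)$, written with separators.

**Lemma 1.** *An MCFL whose members are pairwise prefix-comparable, or pairwise suffix-comparable, is regular.*

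*Proof.* By symmetry, consider an infinite, prefix-comparable MCFL. It has members beginning with $u_0v_1^i$ for every $i$, so all its members are prefixes of $u_0v_1^\omega$. Their lengths form an ultimately periodic set by semilinearity. ∎

### 2.2 Restricted Families

**Definition 2.** A language is

- *ultralinear* if it has a context-free grammar (CFG) with a bound on the number of independent nodes in a derivation (Ginsburg and Spanier, 1966);
- *finite-reversal* if it equals $\{\varphi_1(u)\cdots\varphi_d(u)\mid u\in R\}$, where $R$ is regular and each $\varphi_j$ is a homomorphism or an antihomomorphism (Ginsburg and Spanier, 1971);
- *non-branching* if it has an MCFG with at most one nonterminal on each right-hand side.

The ultralinear languages include the regular languages and are closed under union, concatenation, and homomorphism. The other two families are closed under union and rational transductions. The finite-reversal languages are properly included in the non-branching, or finite-visit, languages, and these are properly included in the MCFLs (Greibach, 1978; see also Kanazawa and Salvati, 2010).

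## 3 Learnable Classes of Grammars

### 3.1 Congruential Grammars

The following grammars are the targets of learners that use membership and equivalence queries (Clark, 2010; Yoshinaka and Clark, 2012).

**Definition 3.** An MCFG is *congruential* if any two yields of the same nonterminal are congruent with respect to the generated language.

Linear functions preserve congruence, since fixing a context and all but one argument produces a context for the remaining argument.

### 3.2 The FKP

Larger classes can be learned from positive data and membership queries (Yoshinaka, 2011; Clark and Yoshinaka, 2012). As in Hao (2019), we use the weak version of the relevant property.

**Definition 4.** An MCFG has the *$k$-finite kernel property* ($k$-FKP) if every nonterminal $A$ has a *kernel*: a set $Y$ of at most $k$ tuples with $Y^\triangleright=\mathcal L(A)^\triangleright$. It is *pointed* if every $A$ has a yield $\mathbf x_A$ such that $\mathbf x_A\le\mathbf y$ for all $\mathbf y\in\mathcal L(A)$.

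Congruential grammars are pointed, and pointed grammars have the 1-FKP.

**Lemma 5.** *Every MCFG with the 1-FKP is equivalent to a pointed MCFG of the same dimension.*

*Proof.* Let $\{\mathbf x_A\}$ be a kernel of $A$. (An empty kernel may be replaced by any single yield.) Put $U_A=\{\mathbf y\mid\mathbf x_A\le\mathbf y\}$. This is the set of tuples accepted by every context in $\mathcal L(A)^\triangleright$.

Take a rule as in Subsection 2.1 and a context $\mathbf c\in\mathcal L(A)^\triangleright$. The set $\mathbf c\odot f(\mathcal L(B_1),\dots,\mathcal L(B_r))$ lies in the generated language, and continues to do so as we replace each $\mathcal L(B_i)$ in turn by $U_{B_i}$. Hence $f(U_{B_1},\dots,U_{B_r})\subseteq U_A$.

After adding all the rules $A(\mathbf x_A)\leftarrow$, every yield of $A$ therefore still lies in $U_A$. The language is unchanged, because $\square\in\mathcal L(S)^\triangleright$ for each start symbol $S$. ∎

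## 4 Copying

Throughout this section, $n\ge2$.

**Definition 6.** For $L\subseteq\Sigma^*$ and $\#\notin\Sigma$, let $\mathrm{COPY}_n(L)=\{(w\#)^n\mid w\in L\}$. The $n$ displayed occurrences of $w$ are the *copies*.

**Theorem 7.** *Fix a row and a column of the table below. A language belongs to the indicated family if and only if it is a homomorphic image of some $L$ such that $\mathrm{COPY}_n(L)$ has an MCFG of the indicated kind.*

| | dimension at most $n$ | any dimension |
|---|---|---|
| congruential | ultralinear | finite-reversal |
| 1-FKP | ultralinear | non-branching |
| $k$-FKP, for any fixed $k\ge2$ | context-free | multiple context-free |

In particular, $L$ itself belongs to the indicated family, and no smaller family closed under homomorphism would do. For the following languages, much more can be said.

**Definition 8.** A language $L$ is *recurrent* if for every $w\in L$ there is a string $z$ with $wzw\in L$.

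Examples include the Dyck languages, the palindromes, and every language in which a sentence can be conjoined with itself.

**Theorem 9.** *For a recurrent language $L$, the following are equivalent.*

*(a) $L$ is regular.*

*(b) $\mathrm{COPY}_n(L)$ has a congruential $n$-MCFG.*

*(c) $\mathrm{COPY}_n(L)$ has a congruential MCFG of some dimension.*

*(d) $\mathrm{COPY}_n(L)$ has an MCFG of some dimension with the 1-FKP.*

Subsection 4.1 constructs the grammars required by Theorem 7, and Subsections 4.2–4.4 establish the matching restrictions. Subsection 4.5 proves Theorem 9.

### 4.1 Anchored Structure

Write $\mathbf y^{(n)}$ for the tuple that lists the components of $\mathbf y$ $n$ times over, and $\mathbf c^{(n)}$ for the context $(\mathbf c\#)^n$. A grammar $H$ for $L$ gives a grammar $H^{(n)}$ for $\mathrm{COPY}_n(L)$ as follows. Apply each rule to $n$ blocks of components in parallel, so that $A$ generates the tuples $\mathbf y^{(n)}$ with $\mathbf y\in\mathcal L(A)$. Then add a new start symbol $S'$, with a rule
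$$S'(X_1\#\cdots X_n\#)\leftarrow S(X_1,\dots,X_n)$$
for each old start symbol $S$. Every yield of $S'$ has $\square$ as its only context, so $S'$ needs no further attention.

Call a tuple *anchored* in $L$ if each component is nonempty and occurs at most once as a factor of any word of $L$.

**Lemma 10.** *If $\mathbf y$ is anchored in $L$, then the contexts of $\mathbf y^{(n)}$ in $\mathrm{COPY}_n(L)$ are exactly the $\mathbf c^{(n)}$ with $\mathbf c\odot\mathbf y\in L$. Hence $H^{(n)}$ is congruential whenever $H$ is congruential and all its yields are anchored.*

*Proof.* An occurrence of $\mathbf y^{(n)}$ in $(w\#)^n$ contains $n$ disjoint occurrences of each $y_i$. Each copy holds at most one. The $j$th therefore lies in the $j$th copy, at the unique position of $y_i$ in $w$. ∎

**Example 11.** The rules $S(ab)\leftarrow$ and $S(aXb)\leftarrow S(X)$ generate $L=\{a^ib^i\mid i\ge1\}$. Every yield is anchored and has the contexts $\{a^j\square b^j\mid j\ge0\}$. Thus $\mathrm{COPY}_n(L)$ has a congruential $n$-MCFG although $L$ is not regular, contrary to Proposition 17 of Hao (2019).

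The difficulty lies in that paper's Lemma 18. Its proof assumes that a tuple with at most $n-2$ separators has a context in which some $c_i$ contains two. This fails for $\langle ab,\dots,ab\rangle$.

**Proposition 12.** *Every language $M$ in a family of Theorem 7 is a homomorphic image of some $L$ such that $\mathrm{COPY}_n(L)$ has a grammar of the corresponding kind.*

*Proof.* In each case we build a grammar $H$ for $L$ and use $H^{(n)}$. The bracketing below is the familiar device of parenthesis grammars (McNaughton, 1967).

*Ultralinear $M$.* Take a CFG as in Definition 2. The number of branching rules on a path is bounded. We may therefore annotate each nonterminal with the sequence of child indices chosen at the branching rules above it, after which independent nodes have distinct labels. Obtain $H$ by enclosing the output of each $A$-rule in new brackets $[_A$ and $]_A$.

Every occurrence of a yield of $A$ in a word of $L$ is now the yield of an $A$-node. Thus all yields of $A$ have the context set $\mathcal C(A)$. Two occurrences of one yield in the same word would come from independent $A$-nodes, so yields are anchored. By Lemma 10, $H^{(n)}$ is a congruential $n$-MCFG. Erasing the brackets gives $M$.

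*Finite-reversal $M$.* Let $u_{[j]}$ be $u$ written in the $j$th of $d$ disjoint alphabets, and take new letters $b_1,\dots,b_d$. Let $\psi_j(u)$ be $b_ju_{[j]}$ if $\varphi_j$ is a homomorphism, and the reversal of that string otherwise. Then $M$ is a homomorphic image of $L=\{\psi_1(u)\cdots\psi_d(u)\mid u\in R\}$.

For each state $q$ of a deterministic automaton for $R$, let a nonterminal generate the tuples $\langle\psi_1(v),\dots,\psi_d(v)\rangle$ such that $v$ leads to $q$. For each accepting state, let a start symbol concatenate the components. The letters $b_j$ anchor all yields. The contexts of the tuple for $v$ are determined by $\{v'\mid vv'\in R\}$, and hence by $q$. So $H$ is congruential, and Lemma 10 applies.

*Non-branching $M$.* Take a non-branching grammar for $M$. For each $A$, add a rule $A(\mathbf a_A)\leftarrow$, where $\mathbf a_A$ is a tuple of distinct new letters. Mapping $\mathbf a_A$ to an original yield of $A$ maps $L$ onto $M$.

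Since a derivation has only one leaf, $\mathbf a_A$ is anchored and its contexts in $L$ are exactly $\mathcal C(A)$. By Lemma 10, $\{\mathbf a_A^{(n)}\}$ is a kernel of $A$ in $H^{(n)}$.

*Context-free or multiple context-free $M$.* Add two such rules for each $A$, with tuples $\mathbf a_A$ and $\mathbf b_A$. In every rule, also enclose each variable of the $i$th child in brackets $[_i$ and $]_i$. Erasing brackets and mapping the new tuples to original yields recovers $M$. The brackets open at a non-bracket letter spell the address of the node that introduced it.

Suppose that a context accepts both $\mathbf a_A^{(n)}$ and $\mathbf b_A^{(n)}$. The two resulting strings differ exactly at the holes, so the holes occupy the same positions in every copy. The context is thus $\mathbf c^{(n)}$, with $\mathbf c\odot\mathbf a_A$ and $\mathbf c\odot\mathbf b_A$ in $L$.

Let $\pi$ be the address at the first hole of $\mathbf c$. The non-bracket positions with address $\pi$ carry $\mathbf a_A$ in one string and $\mathbf b_A$ in the other, so they are precisely the holes. Hence $\mathbf c\in\mathcal C(A)$, and $\{\mathbf a_A^{(n)},\mathbf b_A^{(n)}\}$ is a kernel. If we began with a CFG, then $H^{(n)}$ has dimension $n$. ∎

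### 4.2 Repeated Constituents

From now on, $G$ generates $\mathrm{COPY}_n(L)$, and $\triangleright$ and $\le$ refer to that language.

**Proposition 13.** *If $G$ is pointed, then $\mathrm{COPY}_n(L)$ has a non-branching grammar. If $G$ is congruential, this grammar can be chosen congruential.*

Our main tool is to place a tuple in the same string in two different ways. Hao (2019, footnote 6) and Kuriyama (2026) use such relocations to separate particular tuples. The next lemma extracts periodicity from them in general.

**Lemma 14.** *Let $\mathbf x\le\mathbf y$. Suppose that $\mathbf d,\mathbf d'\in\mathbf x^\triangleright$ place $\mathbf x$ in the same string, at the same positions except for $x_i$. Suppose that they place $x_i$ at the beginning and at the end, respectively, of a factor $x_isx_i$ with $x_is\ne\varepsilon$. If $y_isx_i$ is $\#$-free, or at most half as long as $\mathbf d\odot\mathbf y$, then $y_i\sim_\rho x_i$, where $\rho$ is the primitive root of $x_is$.*

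*Proof.* We have $\mathbf d\odot\mathbf y=\alpha y_isx_i\beta$ and $\mathbf d'\odot\mathbf y=\alpha x_isy_i\beta$. Both belong to $\mathrm{COPY}_n(L)$ and have the same length $\ell$, so both have period $\ell/n$. Either hypothesis gives $|\alpha\beta|\ge\ell/2\ge\ell/n$. The positions of $\alpha$ and $\beta$ therefore meet every residue class modulo $\ell/n$, and the two strings are equal. Thus $y_is$ commutes with $x_is$, and both are powers of $\rho$. ∎

Call a nonterminal *repeatable* if it labels $n+1$ independent nodes of some derivation.

**Lemma 15.** *Let $G$ be pointed, let $A$ be repeatable of dimension $m$, and put $\mathbf x=\mathbf x_A$.*

*(a) There are strings $\rho_1,\dots,\rho_m$ such that $y_i\sim_{\rho_i}x_i$ for all $\mathbf y\in\mathcal L(A)$ and all $i$.*

*(b) If $m\le n$, then $\mathcal L(A)$ is finite.*

*Proof.* (a) Derive $\mathbf x$ at $n+1$ independent nodes, obtaining a string $Z$. Since $Z$ has only $n$ separators, $\mathbf x$ is $\#$-free, and hence so is every yield of $A$. If all $x_i$ are empty, the context $Z\square\cdots\square$ shows that $\mathcal L(A)=\{\mathbf x\}$. Assume otherwise.

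For each $i$, sort the starting positions of the $n+1$ instances of $x_i$ as $p_i^0\le\dots\le p_i^n$. Sorting preserves the inequalities $p_i^t+|x_i|\le p_{i+1}^t$.

If $x_i\neq\varepsilon$, its instances are disjoint, and two consecutive ones, at $p_i^t$ and $p_i^{t+1}$, lie in the same copy. Place each earlier component $x_j$ at $p_j^t$ and each later one at $p_j^{t+1}$. Then $x_i$ may take either position, and Lemma 14 applies.

If $x_i=\varepsilon$, assume by symmetry that some earlier component is nonempty, and let $x_h$ be the last such. Place $x_j$ at $p_j^0$ for $j\le h$, at $p_h^0+|x_h|$ for $h<j<i$, and at $p_j^n$ for $j>i$. Then $x_i$ may stand on either side of the instance of $x_h$ at $p_h^1$, and Lemma 14 applies with $s=x_h$. In both cases, $s$ is independent of $\mathbf y$.

(b) Suppose that $\mathcal L(A)$ is infinite. Every context of $\mathbf x$ has a hole in every copy, since a copy without one would fix the length of all yields. Hence $m=n$, and the $i$th hole always lies in the $i$th copy.

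Fix $\mathbf c\in\mathbf x^\triangleright$ and let $\mathbf c\odot\mathbf y=(w\#)^n$ for a long yield $\mathbf y$. The differences $|w|-|y_i|$ depend only on $\mathbf c$, so every $y_i$ is long. By (a), $y_i$ begins with $x_i$, and $y_2$ contains $x_2$ at every multiple of $|\rho_2|$ that leaves room for it. For sufficiently long $\mathbf y$, the string $w$ therefore contains every $x_i$, with an occurrence of $x_2$ after one of $x_1$.

Place $x_1$ and $x_2$ in the first copy, and $x_i$ in the $i$th for $i\ge3$. The second copy has no hole, a contradiction. ∎

*Proof of Proposition 13.* By Lemma 15(a), a yield of a repeatable $A$ is determined by its vector of component lengths. These vectors form a finite union of linear sets, and every period vector has the form $(e_1|\rho_1|,\dots,e_m|\rho_m|)$. For each linear set, introduce a nonterminal $B$ with a terminating rule for the base tuple and, for each period vector, the rule
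$$B(\rho_1^{e_1}X_1,\dots,\rho_m^{e_m}X_m)\leftarrow B(X_1,\dots,X_m).$$
Replace the rules for $A$ by the rules $A(\mathbf X)\leftarrow B(\mathbf X)$. Then $\mathcal L(A)$ is unchanged and $\mathcal L(B)\subseteq\mathcal L(A)$, so congruentiality is preserved.

Now expand derivations from the top, always giving priority to repeatable and new nonterminals. Their rules do not branch, so the number of them awaiting expansion never exceeds the length of the longest right-hand side. At most $n|N|$ other nonterminals can be waiting, since these label independent nodes of a derivation of $G$.

A *frontier* is a list of waiting nonterminals together with the left-to-right order of all their components. There are finitely many frontiers, and we take them as nonterminals, as is usual for grammars of finite index. An expansion step expresses the components of one frontier as a linear function of those of the next. This gives a unary rule, or a terminating rule if the next frontier is empty.

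The resulting grammar is non-branching and equivalent to $G$. Each yield of a frontier is a fixed interleaving of yields of its members, so congruentiality is again preserved. ∎

### 4.3 Loops

The next proposition separates congruentiality from the 1-FKP.

**Proposition 16.** *If $G$ is congruential, then $\mathrm{COPY}_n(L)$ is finite-reversal.*

By Proposition 13, assume that $G$ is non-branching. A sequence of unary rules leading upward from $A$ to $B$ composes to a linear function from $\mathcal L(A)$ to $\mathcal L(B)$. It is a *loop* if $A=B$. The *shape* of a loop $e$ is the nondecreasing map $\hat e$ that sends $j$ to the index of the component of $e(\mathbf X)$ containing $X_j$. Cutting the components of $e(\mathbf X)$ at the variables leaves possibly empty terminal strings, the *segments* of $e$.

Suppose that $e=e_2e_1$, with $e_1$ applied first. A component of $e_1(\mathbf X)$ is *young* if it contains no variable. Each young component ends up inside a segment of $e$.

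Choose $P$ so that the following holds for every $B$ and $i$. If the $i$th component is constant on $\mathcal L(B)$, its length is at most $P$. Otherwise, it has two distinct values whose lengths differ by at most $P$.

**Lemma 17.** *A segment containing a young component of length greater than $P$ is $P$-periodic.*

*Proof.* Let $s$ be a segment of $e=e_2e_1$ containing such a component $e_1(\mathbf X)_i$, where $e_1$ leads to $B$. By the choice of $P$, the $i$th component is not constant on $\mathcal L(B)$.

Choose $q\ge1$ so that the loop $h=(e_1e_2)^q$ at $B$ has an idempotent shape. For each $j$ outside the image of $\hat h$, the component $h(\mathbf X)_j$ is a terminal string $t_j$. In particular, $t_i=e_1(\mathbf X)_i$. Put $p=\hat h(i)$, and assume $p<i$; the case $p>i$ is symmetric.

Write $h(\mathbf X)_p=\lambda X_p\mu$. By idempotence, the variables in $\lambda$ and $\mu$ have indices outside the image of $\hat h$. Those in $\mu$ are $X_{p+1},\dots,X_r$ for some $r\ge i$. Substituting the $t_j$ turns $\lambda$ and $\mu$ into terminal strings $\tau$ and $\sigma$, with $\sigma\ne\varepsilon$. For $\mathbf y\in h(\mathcal L(B))$ and $\ell\ge2$, we have
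$$h^\ell(\mathbf y)_p=\tau^\ell y_p\sigma^\ell.$$
The components $y_{p+1},\dots,y_r$ lie in the first $\sigma$, and those after $y_r$ lie in later components of $h^\ell(\mathbf y)$.

Fix $\mathbf c\in\mathcal C(B)$ and consider this occurrence of $\mathbf y$ in $\mathbf c\odot h^\ell(\mathbf y)$. Move $y_{i+1},\dots,y_r$ to the corresponding positions in the second $\sigma$. Then $y_i$ may be placed in either of the first two $\sigma$s.

Every $\mathbf y'\in\mathcal L(B)$ satisfies $\mathbf y\le\mathbf y'$, by congruentiality. Taking $\ell$ large, Lemma 14 gives $y_i'\sim_\rho y_i$, where $\rho$ is the primitive root of a fixed rotation of $\sigma$. By $(*)$, $|\rho|\le P$.

It remains to show that $s$ is a factor of $\sigma\sigma$. Consider
$$h^3(\mathbf X)_p=\tau^2\,h(\mathbf X)_p\,\sigma\sigma.$$
The second application of $h$ ends with $e_1$, and the third begins with $e_2$. Together these form an application of $e$. Its segment $s$ contains the component $h^2(\mathbf X)_i$, which lies in the second $\sigma$. The block $h(\mathbf X)_p$ belongs to the argument of this application, so $s$ does not meet it. Hence $s$ lies within $\sigma\sigma$. ∎

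*Proof of Proposition 16.* Starting at the leaf of a derivation, go up to the last node with the same label, apply one more rule, and repeat. This divides the derivation into at most $|N|$ possibly empty loops joined by single rules. There are finitely many choices of the terminating rule, the joining rules, and the shapes. For each choice, the derived string is a fixed concatenation of constants and segments, and the loops vary independently.

It therefore suffices to encode the loops with a given nonterminal and shape by the words $u$ of a regular language, so that each segment has the form $\varphi(u)\psi(u)$ for a homomorphism $\varphi$ and an antihomomorphism $\psi$. We can then concatenate the encodings over disjoint alphabets, add one letter to produce the constants, and take a finite union.

Let $u$ list the rules of the loop from the bottom up. By Lemma 17, we can assign each segment $s$ one of two types:

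1. $s$ is a prefix of $\rho^\omega$, for a specified $\rho$ with $|\rho|\le P$;
2. every young component that ends up in $s$ has length at most $P$.

Annotate each rule in $u$ with these types, with whether it is the last rule, and with the destination segment of each of its terminals and young components. Also record the values of young components bound for segments of type 2. For each segment of type 1, record the number of terminals sent to it so far, modulo $|\rho|$.

The annotations range over a finite set, and their consistency is a condition on adjacent letters and on the ends of $u$. A finite automaton can also verify type 1 itself. A partial composition has boundedly many segments, and the automaton stores their images in the syntactic monoid of the set of prefixes of $\rho^\omega$. The correctly annotated words thus form a regular language.

For a segment of type 1, let $\varphi$ output the next letter of $\rho^\omega$ for each terminal sent to it, and let $\psi$ erase everything.

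For a segment $s$ of type 2, the material already attached to the variable on its left is a prefix of $s$, and the material attached to the variable on its right is a suffix. A rule extends these by terminals and young components, whose values are in the annotation. Let $\varphi$ output the extension of the prefix and $\psi$ that of the suffix. If the rule joins the two variables, let $\varphi$ output all the new material between them. If $s$ is an entire component without variables, let $\varphi$ output it at the last rule. In every case, $s=\varphi(u)\psi(u)$. ∎

### 4.4 Grammars of Dimension $n$

The following restriction needs no assumption about learnability.

**Proposition 18.** *If $G$ is an $n$-MCFG, then $L$ is context-free. If, in addition, its derivations have boundedly many independent nodes, then $L$ is ultralinear.*

The *layout* of a node with context $\mathbf c$ and yield $\mathbf y$ records the number of separators in each $c_i$ and $y_i$. Cutting these strings at the separators gives possibly empty *pieces*, and the layout determines the copy to which each belongs. Empty pieces after the last separator are ignored.

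Call $G$ *sorted* if nodes with the same label have the same layout, and each piece of the yield of a nonterminal is either constant or *unbounded*, meaning that it takes infinitely many values. In any rule, an unbounded piece of a child becomes part of an unbounded piece of the parent.

**Lemma 19.** *$G$ can be made sorted by splitting nonterminals. Derivation trees are only relabelled, so a nonterminal $A'$ obtained from $A$ satisfies $\mathcal L(A')\subseteq\mathcal L(A)$ and $\mathcal C(A')\subseteq\mathcal C(A)$.*

*Proof.* First split by layout, using the standard product with an automaton that counts separators. Then proceed in rounds, splitting each nonterminal according to the values of those pieces that take finitely many values. A piece of a child that enters such a piece also takes finitely many values, so the rules can be split to match.

A nonterminal that needs further splitting after a round has fewer unbounded pieces than the one it came from. The others are never split again, so the process terminates. ∎

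*Proof of Proposition 18.* Assume that $G$ is sorted. If $\mathcal L(A)$ is infinite, fixing a context shows that $A$ has an unbounded piece in every copy. Otherwise $A$ has a single yield, as does every nonterminal below it. Call $A$ *good* if it has at most one unbounded piece in each copy, and *bad* otherwise.

For each $j\le n$, define a CFG $G_j$ on the good nonterminals with infinitely many yields. Consider a rule of $G$ for such a nonterminal, with good children only. It expresses the parent's unbounded piece in copy $j$ as a concatenation of constants and the children's unbounded pieces in copy $j$. Take this expression as a rule of $G_j$. Then $G_j$ generates from $A$ exactly the values of that piece in derivations whose nodes are all good. A bound on independent nodes passes from $G$ to $G_j$.

*Claim.* Suppose that $A$ is bad and $\mathcal C(A)$ is infinite. Then there is a $j$ such that, for $\mathbf c\in\mathcal C(A)$ and $\mathbf y\in\mathcal L(A)$, the $j$th copy of $\mathbf c\odot\mathbf y$ is always $t(\mathbf c)v(\mathbf y)$, or always $v(\mathbf y)t(\mathbf c)$. Here $v$ is a piece, and $T=\{t(\mathbf c)\mid\mathbf c\in\mathcal C(A)\}$ is regular.

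To prove the claim, note that no component contains two separators, since it would determine the entire string and leave finitely many contexts. Call a component $v\#u$ a *bridge* if both its pieces are unbounded. Divide the copies into maximal runs joined by bridges, and count the components that supply unbounded pieces to each run. No component serves two runs.

A run of one copy uses at least one component, and at least two if that copy has two unbounded pieces. A run of $\ell\ge2$ copies uses $\ell-1$ bridges. If each of its end copies has a second unbounded piece, the run uses at least $\ell+1$ components. Were this true of all runs with $\ell\geq 2$, the bad nonterminal $A$ would have more than $n$ components.

Hence, in some copy $j$, the only unbounded piece belongs to a bridge $v\#u$. Suppose that it is $v$. The copied string is then $t(\mathbf c)v(\mathbf y)$, where $t(\mathbf c)$ includes the constant pieces. The same string begins with $u(\mathbf y)$. Since $u$ is unbounded, any two members of $T$ are prefixes of a common $u(\mathbf y)$. The set $T$ is a rational transduction of $\mathcal C(A)$, so it is regular by Lemma 1. If the piece is $u$, argue with suffixes. This proves the claim.

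Derivations with only good nodes contribute finitely many singletons or languages generated by $G_1$. Any other derivation has a bad node whose proper descendants are all good. Fix its label $A$ and its rule.

If $\mathcal C(A)$ is finite, fix the context as well and read the first copy. The strings obtained form a concatenation of constants and languages generated by $G_1$. If $\mathcal C(A)$ is infinite, read the copy $j$ supplied by the claim. The strings obtained form a concatenation of $T$, constants, and languages generated by $G_j$. These descriptions are exact, because the context and the subderivations can be chosen independently.

Thus $L$ is a finite union of such concatenations, and both assertions follow. ∎

*Proof of Theorem 7.* Proposition 12 gives one direction. For the other, all the families are closed under homomorphism, so it suffices to place $L$ itself in the right family.

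The language $L$ is a rational transduction of $\mathrm{COPY}_n(L)$. The right column therefore follows from Proposition 16, from Lemma 5 with Proposition 13, and from the closure properties of the MCFLs. The last entry of the left column is Proposition 18.

For the remaining two entries, take a pointed $n$-MCFG by Lemma 5. By Lemma 15(b), its repeatable nonterminals have finitely many yields. Eliminate them by substituting these yields into the rules. Derivations now have at most $n|N|$ independent nodes, so $L$ is ultralinear by Proposition 18. ∎

### 4.5 Recurrent Languages

The congruential grammars of Subsection 4.1 rely on material that occurs only once in a sentence. Recurrence removes this possibility.

In a string $\mathbf c\odot\mathbf y\in\mathrm{COPY}_n(L)$, call the components $y_1,\dots,y_h$ that lie wholly before the first separator *leading*. The *head* is $c_0y_1c_1\cdots y_hc_h'$, where $c_h'$ is the longest $\#$-free prefix of $c_h$. The *tail* is the rest of the first copy. It is the first piece of $y_{h+1}$ if that component contains the first separator, and is empty otherwise.

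**Lemma 20.** *Let $L$ be recurrent, and let $\mathbf x\le\mathbf y$, where no component of $\mathbf x$ contains two separators. Suppose that $\mathbf c\odot\mathbf x=(w\#)^n$ with $\varepsilon\ne w\in L$, and that its leading components are $x_1,\dots,x_h$. Let $wzw\in L$, and let $\rho$ be the primitive root of $wz$. Then:*

*(a) for each $i\le h$, we have $y_i\sim_{\rho_i}x_i$ for a rotation $\rho_i$ of $\rho$ independent of $\mathbf y$;*

*(b) the leading components of $\mathbf c\odot\mathbf y$ are $y_1,\dots,y_h$;*

*(c) the head of $\mathbf c\odot\mathbf y$ is a prefix of $\rho^\omega$.*

*Proof.* Repeated use of recurrence gives arbitrarily long words $W=wzwgw$ in $L$. We enlarge $\mathbf c$ to a context $\mathbf d$ with $\mathbf d\odot\mathbf x=(W\#)^n$. First prefix $wzwg$ to $c_0$. Every later copy contains a piece of $\mathbf c$, because its two bounding separators do not lie in one component of $\mathbf x$. Choose a point in that piece, dividing the copy as $w=\alpha\beta$, and insert $\beta zwg\alpha$ there. If $x_{h+1}$ contains the first separator, choose the point for the second copy at the beginning of $c_{h+1}$.

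(a) Write $w=lx_ir$ according to the position of $x_i$ in $\mathbf c\odot\mathbf x$. In the prefix $wzw$ of $(W\#)^n$, place $x_1,\dots,x_{i-1}$ in the first $w$ and $x_{i+1},\dots,x_h$ in the second, at their original offsets. Leave the other components where $\mathbf d$ puts them. Then $x_i$ may be placed in either $w$. For long $W$, Lemma 14 applies with $s=rzl$. The primitive root $\rho_i$ of $x_irzl$ is $\rho$ rotated by $|l|$ positions.

(b) By (a), $y_1,\dots,y_h$ are $\#$-free. This settles the case where $c_h$ contains a separator. Otherwise $x_{h+1}$ contains the first one. If $y_{h+1}$ were $\#$-free, then $\mathbf d\odot\mathbf y$ would have a $\#$-free prefix of length at least $2(|W|-|w|)$. Its copies have length $|W|+(|\mathbf y|-|\mathbf x|)/n$, so this is impossible for long $W$.

(c) The head of $\mathbf c\odot\mathbf x$ is a prefix of $w$, and hence of $\rho^\omega$. By (a), replacing $x_h,\dots,x_1$ in turn by $y_h,\dots,y_1$ leaves the infinite string $\rho^\omega$ unchanged. ∎

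*Proof of Theorem 9.* The implication from (a) to (b) is the valid half of Hao's proposition. One uses a nonterminal for each of the finitely many nonempty sets $\{u\mid uv\in L\}$, generating the corresponding tuples $\langle v\#,\dots,v\#\rangle$ from right to left. The contexts of such a tuple are the $(u\square)^n$ with $uv\in L$, so the grammar is congruential. The implications from (b) to (c) and from (c) to (d) are immediate.

Assume (d). Take a pointed grammar by Lemma 5 and sort it by Lemma 19. Call a nonterminal *plain* if all its leading components are constant. Start symbols are plain, since they have no leading components.

Consider a rule whose children are all plain. The leading components of its output consist of terminals and leading components of children, so the rule fixes them. The tail of its output is either a fixed string, or a fixed string followed by the tail of the child containing the first separator. Consequently, the tails produced by derivations with only plain nodes are generated by a right-linear grammar. In particular, complete derivations of this kind contribute a regular subset of $L$.

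Any other derivation has a non-plain node whose proper descendants are all plain. Fix its label $A$ and its rule. As just observed, the possible tails form a regular set $V$, and the leading components are fixed. The head therefore depends only on the context. The possible heads form a set $T$, which is a rational transduction of $\mathcal C(A)$ and hence an MCFL. These derivations contribute exactly $TV$ to $L$, so it remains to show that $T$ is regular.

Let $\mathbf x$ be the distinguished yield of the nonterminal from which $A$ was split. Then $\mathcal C(A)\subseteq\mathbf x^\triangleright$, and $\mathbf x\le\mathbf y$ for all $\mathbf y\in\mathcal L(A)$. If a component of $\mathbf x$ contains two separators, then $\mathbf x^\triangleright$ is finite, and so is $T$. Otherwise, Lemma 20 applies to all $\mathbf c\in\mathcal C(A)$ except the finitely many with $\mathbf c\odot\mathbf x=\#^n$.

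Since $A$ is not plain, we can fix yields $\mathbf y$ and $\mathbf y'$ that differ in a leading component $i$. Put $P=\bigl||y_i|-|y_i'|\bigr|$. For each context to which Lemma 20 applies, parts (a) and (b) give $y_i\sim_{\rho_i}y_i'$, so $|\rho|\le P$ by $(*)$. By part (c), the corresponding member of $T$ is $P$-periodic.

Apart from finitely many strings, $T$ is thus the union of its intersections with the prefix sets of finitely many strings $\rho^\omega$. Each intersection is regular by Lemma 1. Hence $T$ is regular, and so is $L$. ∎

## 5 Conclusion

We have seen that congruential grammars can copy non-regular structure even in dimension $n$, and Theorem 7 measures how much. The homomorphisms in that theorem cannot be dropped. The palindromes over two letters are ultralinear, yet by Theorem 9 their copy language has no grammar with the 1-FKP. I have not given a criterion for each individual non-recurrent language. Any such criterion must distinguish the palindromes from $\{a^ib^i\mid i\ge1\}$.

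Hao's conclusion about the Dyck language $D_1$ survives in a stronger form. Since $D_1$ is recurrent and not regular, $\mathrm{COPY}_3(D_1)$ has no grammar with the 1-FKP in any dimension. The kernel size 2 in Proposition 19 of Hao (2019) is therefore optimal over all grammars for that language.

The results also permit a direct comparison between learnability and well-nestedness as remedies for overgeneration. Up to homomorphism, the 1-FKP admits copying of the same languages as well-nestedness does (Kanazawa and Salvati, 2010), while congruentiality admits strictly fewer. For languages with sentence coordination, both distributional conditions confine copying to regular patterns. These restrictions are fragile, however: once a kernel may contain two tuples, every MCFL can be copied after suitable marking.
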